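\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\providecommand{\R}{\mathbb{R}}
\providecommand{\dd}{\mathrm{d}}
\providecommand{\IG}{\mathrm{IG}}

\begin{document}
\title{Splitting the Velocity: A Short Proof of the Riemannian Attribution Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Riemannian Attribution Axioms}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Costanza and Simpson that path attributions on a Riemannian manifold, including Riemannian Integrated Gradients (RIG), satisfy the base-line attribution axioms. Each attribution integrates the derivative of the network along one component of the velocity of the path. The axioms hold because these components add up to the velocity and are preserved by isometries. We also recover the Euclidean case of RIG and write down its eigenvalues.
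\end{abstract}

\section{Introduction}
An attribution method divides the prediction of a neural network among the directions of its input space. Integrated Gradients (IG) \cite{sty} does so by integrating along a segment between the input and a base-point. Other paths give other methods, a construction which comes from cost sharing \cite{aumann,friedman}. Zaher et al.\ \cite{zaher} take the path to be a geodesic of a learned data manifold.

Costanza and Simpson \cite{cs} use parallel transport to define path attributions on an abstract Riemannian manifold. Their main result \cite[Theorem~2]{cs} is that these satisfy five axioms: implementation invariance, linearity, sensitivity, isometry invariance and completeness. Their proof, the only one known to us, rests on two propositions about a bilinear form. The first follows the two factors of its integrand separately around a commutative diagram involving an isometry and its inverse. The second computes its trace by transporting a dual basis and reassembling the differential of the network in the resulting coframe.

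In this article, we decompose the velocity of the path instead of the differential of the network. The two factors then merge into one vector field, an orthogonal projection of the velocity, in which the network does not appear. The two propositions are replaced by the observations that a vector is the sum of its components and that isometries respect orthogonal projection. No bilinear form, trace, transport of covectors or inverse differential enters the argument. The original proof is already elementary, and we keep the two textbook properties of parallel transport that it uses. What we remove is the computation built on them.

The ingredients are classical. In $\R^n$, our proof of completeness reduces to the usual one \cite{lerma,sty}, and our integrands are the coordinate traces of Zhang et al.\ \cite{zhang}. Orthogonal projections have been used to group IG attributions; see \cite[Sect.~2.2]{scheffel}. Reading a velocity in a parallel frame is the idea behind Cartan's development of a curve \cite[Ch.~III]{kn}.

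Section~2 presents the idea in Euclidean space. Section~3 states the Riemannian axioms and proves them (Theorem~\ref{thm:main}); the whole argument is in Section~\ref{sec:split}. Sections~\ref{sec:rig} and~\ref{sec:eigen} recover the remaining results of \cite{cs} and are not needed for it.

\section{Path Attributions on Euclidean Space}
In this section, we rewrite the Euclidean attributions in the form that will be used on manifolds. Let $F\in C^1(\R^n)$ be a network. As in \cite{cs}, a path $\gamma:[0,1]\to\R^n$ runs from the input $p$ to the base-point $o$. The attribution to a unit vector $u$ is
\begin{equation}\label{eq:euclid}
A^\gamma_u(F)=-\int_0^1\langle\nabla F(\gamma(t)),u\rangle\,\langle\gamma'(t),u\rangle\,\dd t .
\end{equation}
The segment $\gamma(t)=p+t(o-p)$ gives
\begin{equation}\label{eq:ig}
\IG_u(p,o,F)=\langle p-o,u\rangle\int_0^1\langle\nabla F(p+t(o-p)),u\rangle\,\dd t .
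\end{equation}
The integrand of \eqref{eq:euclid} is a single directional derivative, that of $F$ along $\langle\gamma',u\rangle u$. Thus the direction $u$ is credited with the change in $F$ due to the $u$-component of the velocity. This description makes sense on a manifold once $u$ is carried along the path.

\section{Path Attributions on Riemannian Manifolds}
In this section, we first recall the definitions and axioms of \cite{cs}. We then treat geodesics, prove the axioms for arbitrary paths, and lastly compute eigenvalues.

Let $(M,g)$ be a Riemannian manifold of dimension $n$, let $F\in C^1(M)$, and let $\gamma:[0,1]\to M$ be any smooth curve from $p$ to $o$. Compactness is not assumed. We write $wF=\dd F(w)$ for the derivative of $F$ along a tangent vector $w$. In this notation, the differential of a smooth map $s$ is characterised by
\begin{equation}\label{eq:diff}
(\dd s\,w)\,G=w\,(G\circ s)
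\end{equation}
for all $C^1$ functions $G$.

For $u\in T_pM$, let $E_u$ be the unique vector field along $\gamma$ that is parallel for the Levi-Civita connection and has $E_u(0)=u$. We use two standard facts \cite[Ch.~5]{lee}.
\begin{enumerate}
\item[(P1)] Parallel fields along a curve have constant inner products. This is the compatibility of the connection with $g$.
\item[(P2)] If $s$ is an isometry and $E$ is parallel along $\gamma$, then $\dd s\,E$ is parallel along $s\circ\gamma$. Indeed, the pull-back of the connection by $s$ is torsion-free and compatible with $g$, so it is again the Levi-Civita connection.
\end{enumerate}

\begin{definition}[Costanza and Simpson]
The path attribution form is
\begin{equation}\label{eq:form}
\alpha_{F,\gamma}(u,v)=-\int_0^1 (E_uF)\,g(E_v,\gamma')\,\dd t,\qquad u,v\in T_pM .
\end{equation}
The base-line attribution method that it defines is $A^\gamma_u(F)=\alpha_{F,\gamma}(u,u)$.
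\end{definition}

With the path displayed, the Riemannian base-line attribution axioms read as follows.
\begin{enumerate}
\item[\textbf{I}] Implementation invariance: $A^\gamma_u(F)$ depends on the network only through the function $F$ that it computes.
\item[\textbf{L}] Linearity: the map $F\mapsto A^\gamma_u(F)$ is linear.
\item[\textbf{S}] Sensitivity: if $E_uF=0$ along $\gamma$, then $A^\gamma_u(F)=0$.
\item[\textbf{II}] Isometry invariance: for every isometry $s$ of $M$ and every $u\in T_pM$,
\[
A^{s\circ\gamma}_{\dd s\,u}(F\circ s^{-1})=A^\gamma_u(F).
\]
\item[\textbf{C}] Completeness: for every orthonormal basis $u_1,\dots,u_n$ of $T_pM$,
\[
\sum_{i=1}^n A^\gamma_{u_i}(F)=F(p)-F(o).
\]
\end{enumerate}

\begin{remark}
In \cite{cs}, Axiom \textbf{S} is written out only in $\R^n$, where $E_u=u$. Its hypothesis there, that $\langle u,\nabla F\rangle$ vanishes identically, implies ours.

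Axiom \textbf{II} is stated in \cite{cs} with the path suppressed, and is proved there in the form above \cite[Proposition~1]{cs}. The path and its base-point have to move with $s$. If both sides had base-point $o$, summing over a basis and using \textbf{C} would give $F(s^{-1}(o))=F(o)$ for every $F$, forcing $s(o)=o$. For a rule $p\mapsto\gamma_p$ that selects the paths, the superscripts may be dropped whenever $\gamma_{s(p)}=s\circ\gamma_p$.
\end{remark}

\subsection{Riemannian Integrated Gradients}\label{sec:rig}
RIG is the method $A^\gamma$ for a length-minimising geodesic $\gamma$ from $p$ to $o$. The velocity of a geodesic is parallel, so $g(E_v,\gamma')$ is constant by (P1) and can be taken out of the integral \eqref{eq:form}. Hence
\begin{equation}\label{eq:product}
\alpha_{F,\gamma}(u,v)=g(a,u)\,g(b,v),
\end{equation}
where the \emph{mean gradient} $a\in T_pM$ and the \emph{displacement} $b\in T_pM$ are defined by
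\[
g(a,u)=\int_0^1E_uF\,\dd t\quad\text{for all }u\in T_pM,\qquad b=-\gamma'(0).
\]
This gives the first theorem of \cite{cs}.

\begin{theorem}
On Euclidean space, the attributions of RIG are those of IG.
\end{theorem}
\begin{proof}
Here $\gamma(t)=p+t(o-p)$, $E_u=u$ and $b=p-o$, so \eqref{eq:product} with $v=u$ is \eqref{eq:ig}. \qed
\end{proof}

\subsection{Splitting the Velocity}\label{sec:split}
Let $\gamma$ be arbitrary again. Moving the scalar $g(E_u,\gamma')$ inside the directional derivative, we have
\begin{equation}\label{eq:key}
A^\gamma_u(F)=-\int_0^1W_uF\,\dd t,\qquad\text{where}\quad W_u=g(E_u,\gamma')\,E_u .
\end{equation}
For a unit vector $u$, the field $W_u$ is the component of the velocity along $E_u$. We read the axioms off \eqref{eq:key}.

\medskip\noindent
\textbf{Axioms I, L and S.} The field $W_u$ does not depend on the network, which gives \textbf{I} and \textbf{L}. It is pointwise a multiple of $E_u$, which gives \textbf{S}.

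\medskip\noindent
\textbf{Axiom C.} The frame $E_{u_1},\dots,E_{u_n}$ stays orthonormal by (P1), so the components $W_{u_i}$ add up to $\gamma'$. The attributions therefore add up to
\[
-\int_0^1(F\circ\gamma)'\,\dd t=F(p)-F(o).
\]

\noindent
\textbf{Axiom II.} Replace $\gamma$ by $s\circ\gamma$ and $u$ by $\dd s\,u$. Then $\gamma'$ becomes $\dd s\,\gamma'$ and, by (P2), $E_u$ becomes $\dd s\,E_u$. Since $\dd s$ preserves $g$, the field $W_u$ becomes $\dd s\,W_u$. By \eqref{eq:diff}, the integrand is unchanged:
\[
(\dd s\,W_u)(F\circ s^{-1})=W_uF .
\]

This completes the proof of the main theorem of \cite{cs}.

\begin{theorem}\label{thm:main}
On every Riemannian manifold, for all smooth paths and all $C^1$ networks, the attributions defined by the path attribution form satisfy Axioms \textbf{I}, \textbf{L}, \textbf{S}, \textbf{II} and \textbf{C}.
\end{theorem}

\begin{remark}
The two propositions that we bypassed are not lost. The trace formula \cite[Proposition~2]{cs} restates \textbf{C}. The invariance of the whole form \cite[Proposition~1]{cs} is the argument for \textbf{II} with $g(E_v,\gamma')E_u$ in place of $W_u$.

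Moreover, \eqref{eq:diff} does not require $s$ to be invertible. The same argument gives $A^{s\circ\gamma}_{\dd s\,u}(G)=A^\gamma_u(G\circ s)$ for all $G\in C^1(N)$ and any smooth map $s:M\to N$ whose differential preserves inner products and parallel fields. Examples are Riemannian coverings and inclusions of totally geodesic submanifolds.
\end{remark}

\subsection{An Explicit Eigenbasis for Riemannian Integrated Gradients}\label{sec:eigen}
To select a basis, Costanza and Simpson consider the self-adjoint endomorphism $Q$ of $T_pM$ with $g(Qu,u)=A^\gamma_u(F)$. If $u_1,\dots,u_n$ is an orthonormal eigenbasis with eigenvalues $\lambda_i$, then
\[
A^\gamma_u(F)=\sum_{i=1}^n\lambda_i\,g(u,u_i)^2 .
\]
As they observe, the attribution to $u_i$ is thus $\lambda_i$, and the attribution to any unit vector is at most $\max_i|\lambda_i|$ in absolute value \cite[Proposition~3]{cs}.

For RIG, the form \eqref{eq:product} has rank at most one. The standard diagonalisation of a symmetrised rank-one form then shows that at most two of these eigenvalues are non-zero, whatever the dimension of $M$.

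\begin{proposition}
Let $\gamma$ be a geodesic and put $w_\pm=|b|\,a\pm|a|\,b$. Then $w_+$ and $w_-$ are orthogonal, $Q$ vanishes on every vector orthogonal to both, and
\[
Qw_\pm=\tfrac12\bigl(F(p)-F(o)\pm|a|\,|b|\bigr)\,w_\pm .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:product}, we have $2Qu=g(a,u)\,b+g(b,u)\,a$. If $a=0$ or $b=0$, then $Q$ and $w_\pm$ vanish. Otherwise $w_+,w_-$ have the same span as $a,b$, and $Q$ vanishes on its orthogonal complement. Expanding gives $g(w_+,w_-)=0$ and
\[
g(a,w_\pm)=\pm|a|\,\mu_\pm,\qquad g(b,w_\pm)=|b|\,\mu_\pm,\qquad \mu_\pm=g(a,b)\pm|a|\,|b| .
\]
Hence $2Qw_\pm=\mu_\pm w_\pm$. Lastly, \eqref{eq:product} and Axiom \textbf{C} give
\[
g(a,b)=\sum_{i=1}^n g(a,u_i)\,g(b,u_i)=F(p)-F(o),
\]
as required. \qed
\end{proof}

\section{Conclusion}
Path attributions on a Riemannian manifold were written as integrated derivatives along the components of the velocity. Completeness and isometry invariance thereby became pointwise statements about orthogonal projection, with no reference to the network. Along a geodesic the components have constant coefficients, which gave both the Euclidean case and the spectrum of RIG. Since the eigenbasis puts the whole explanation in at most two directions, it would be of interest to test how informative those directions are on data.

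\end{document}
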